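\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\arm}{\mathsf{a}}
\newcommand{\leg}{\mathsf{l}}
\newcommand{\bla}{{\boldsymbol{\lambda}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\brho}{{\boldsymbol{\rho}}}
\newcommand{\bpi}{{\boldsymbol{\pi}}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{A transposition symmetry of decimated Jack and Macdonald partitions at rational Dyson index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random partition with Jack parameter $\theta$ is a lattice version of a random spectrum, whose rows repel with Dyson index $\nu=2\theta$ and whose columns repel with index $4/\nu$. Keep only the boxes whose row number is a multiple of $n$ and whose column number is a multiple of $m$. We prove that under the Jack--Plancherel measure the resulting diagram has the same law as its transpose, at every size, if and only if $\theta=m/n$. For these $\theta$ the symmetry extends to a duality $(z,z')\mapsto(1-\theta-z,1-\theta-z')$ of the Jack $z$-measures and their Macdonald deformation. Both results come from a theorem on $K$-theoretic Nekrasov sums of any rank $r$, with $2r$ fundamental masses and generic Coulomb parameters. When the relations between the deformation parameters are generated by $q_1^mq_2^n=1$ with $m,n\geq1$, the wall-crossing formula for these sums splits into a separate identity for each decimated shape. Exact coincidences between higher order spacings of lattice ensembles, rounded to a common grid, follow.
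\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Random matrix theory classifies spectra by the Dyson index $\nu$, the exponent with which neighboring levels repel. Spectra with different indices can nevertheless be exactly related. The oldest example is due to Mehta and Dyson\cite{MD}: every second level of the circular orthogonal ensemble ($\nu=1$) is distributed as the spectrum of the circular symplectic ensemble ($\nu=4$).

Such relations are naturally expressed through the higher order spacings $E_{i+n}-E_i$. Using a Wigner-like surmise, Rao\cite{Rao} described their distribution by the exponent
\begin{equation}
\alpha=\frac{n(n+1)}{2}\,\nu+n-1 ,
\label{equ:alpha}
\end{equation}
which had also been found numerically for higher order gap ratios\cite{Tekur}. He pointed out that different pairs $(\nu,n)$ often share the same $\alpha$. Equal exponents do not imply equal distributions, so one would like to know what structure makes such a coincidence exact. Forrester\cite{Forrester} proved one exact family. In the classical ensembles, every $n$-th level at $\nu=2/n$ forms a spectrum with index $2n$. His proof evaluates the integral over the discarded levels in closed form.

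Classical spectra are limits of random partitions, whose weights are built from Jack or Macdonald polynomials\cite{Kerov,BO,BC,BGG}. A partition $\lambda$ with parameter $\theta$ carries two spectra: its rows, with index $2\theta$, and its columns, with index $2/\theta$. The familiar duality of Jack polynomials\cite{Macdonald} says that transposition takes the Jack--Plancherel measure with parameter $\theta$ to the one with parameter $1/\theta$. These are different measures unless $\theta=1$, and the duality does not compare the rows of $\lambda$ with the columns of the same $\lambda$. For $\theta=1/2$ and $\theta=2$ the weights can be written with Schur functions, and decimation identities go back to Baik and Rains\cite{BR} (see also Ref.~[\onlinecite{FR}]). That description is not available for general $\theta$.

In this work we show that at every rational $\theta=m/n$ the symmetry between rows and columns is restored exactly by decimation. Under the Jack--Plancherel measure on partitions of any fixed size,
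\begin{equation}
\big(\lfloor\lambda_{ni}/m\rfloor\big)_{i\geq1}\eqd\big(\lfloor\lambda'_{mi}/n\rfloor\big)_{i\geq1},
\label{equ:main}
\end{equation}
where $\lambda'$ is the transpose and $\eqd$ means equality in law. We prove a corresponding duality for the $z$-measures and their Macdonald deformation.

Our proof does not evaluate the law of either side. It starts from the known wall-crossing formula for Nekrasov's sums over $r$-tuples of partitions\cite{Nekrasov,Ohkawa,OS}, a relative of the multivariable Euler transformation\cite{Kajihara}. That formula is one identity between two total sums. Our general theorem states that, at resonant deformation parameters and generic Coulomb parameters, it holds separately for each decimated shape. The main point is that the sum with a prescribed nonempty decimated shape is a sum of higher rank with empty decimated shape and fewer boxes. This allows an induction over all ranks at once.

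Section~\ref{ensembles} defines the ensembles and treats the simplest case. Section~\ref{decimated} states the theorems, which are proved in Sec.~\ref{analytical} and checked on examples in Sec.~\ref{enumeration}. Section~\ref{spacings} applies them to level spacings and gap ratios, and Sec.~\ref{conclusion} discusses what remains open.

\section{Discrete Level Ensembles}
\label{ensembles}

We identify a partition $\lambda=(\lambda_1\geq\lambda_2\geq\cdots)$ with its set of boxes $(i,j)$, where $i\geq 1$ and $1\leq j\leq\lambda_i$. The number of boxes is $|\lambda|$. Fix $\theta>0$. A box has arm $\arm=\lambda_i-j$, leg $\leg=\lambda'_j-i$ and content $c=(j-1)-\theta(i-1)$. The Jack--Plancherel measure on partitions of $k$ is\cite{Kerov}
\begin{equation}
\PP_k(\lambda)=\frac{k!\,\theta^k}{\prod_{\square\in\lambda}(\arm+\theta\leg+1)(\arm+\theta\leg+\theta)} .
\label{equ:jack}
\end{equation}

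For $0<q<1$ put $[x]=q^{-x/2}-q^{x/2}$, and for $q=1$ put $[x]=x$. The more general weights that we study are
\begin{equation}
M^{\theta}_{z,z'}(\lambda)=\xi^{|\lambda|}\prod_{\square\in\lambda}\frac{[z+c]\,[z'+c]}{[\arm+\theta\leg+1]\,[\arm+\theta\leg+\theta]} ,\qquad z,z'\in\mathbb{C}.
\label{equ:M}
\end{equation}
For $q=1$ these are the $z$-measures\cite{BO}, with total mass $(1-\xi)^{-zz'/\theta}$. For $q<1$ they are, up to a rescaling of $\xi$, the Macdonald measures\cite{BC} with $t=q^\theta$ and the specializations $p_k=(1-q^{kz})/(1-t^k)$ and $p_k=(1-q^{kz'})/(1-t^k)$.

The connection with spectra is clearest for $q=1$, $z=N\theta$ and $z'=(N-1)\theta+\gamma$, with $\gamma>0$ and $0<\xi<1$. Then $\lambda$ has at most $N$ rows, and the levels $\ell_i=\lambda_i+\theta(N-i)$ have weight proportional to\cite{BO,BGG}
\begin{equation}
\prod_{i<j}\frac{\Gamma(\ell_i-\ell_j+1)\,\Gamma(\ell_i-\ell_j+\theta)}{\Gamma(\ell_i-\ell_j)\,\Gamma(\ell_i-\ell_j+1-\theta)}\ \prod_{i}\frac{\Gamma(\ell_i+\gamma)}{\Gamma(\ell_i+1)}\,\xi^{\ell_i}.
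\label{equ:meixner}
\end{equation}
This is the Meixner ensemble with parameters $(\theta,N,\gamma,\xi)$. At large distance its pair factor behaves as $(\ell_i-\ell_j)^{\nu}$ with $\nu=2\theta$.

Now fix positive integers $m$ and $n$. Call a box $(i,j)$ \emph{special} if $n\mid i$ and $m\mid j$, and \emph{ordinary} otherwise. The special boxes of $\lambda$ form its \emph{decimation}
\begin{equation}
D\lambda=\{(i,j):(ni,mj)\in\lambda\},\qquad (D\lambda)_i=\lfloor\lambda_{ni}/m\rfloor,\qquad (D\lambda)'_j=\lfloor\lambda'_{mj}/n\rfloor .
\label{equ:D}
\end{equation}

As a first example take $q=1$, $\theta=1/2$, $m=1$ and $n=2$. Then $D\lambda$ is empty exactly when $\lambda$ has at most one row, and the normalized weight of this event is
\begin{equation}
(1-\xi)^{2zz'}\,{}_2F_1\big(z,z';\tfrac12;\xi\big).
\end{equation}
By Euler's transformation, this is invariant under $(z,z')\mapsto(\frac12-z,\frac12-z')$. We will see that there is such an identity for every rational $\theta$ and every value of $D\lambda$.

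\section{Decimated Ensembles}
\label{decimated}

\begin{theorem}
\label{thm:jack}
The partitions $D\lambda$ and $(D\lambda)'$ have the same law under $\PP_k$ for every $k$ if and only if $\theta=m/n$.
\end{theorem}

\begin{theorem}
\label{thm:mac}
Let $\theta=m/n$ and $0<q\leq1$. For $z,z'\in\mathbb{C}$ put $\tilde z=1-\theta-z$ and $\tilde z'=1-\theta-z'$. Then for every partition $\mu$,
\begin{equation}
\frac{\sum_{D\lambda=\mu}M^\theta_{z,z'}(\lambda)}{\sum_{\lambda}M^\theta_{z,z'}(\lambda)}
=\frac{\sum_{D\lambda=\mu'}M^\theta_{\tilde z,\tilde z'}(\lambda)}{\sum_{\lambda}M^\theta_{\tilde z,\tilde z'}(\lambda)}
\label{equ:mac}
\end{equation}
as formal power series in $\xi$. In particular, this is an equality of probabilities whenever both families of weights are nonnegative and summable.
\end{theorem}

When $z+z'=1-\theta$ the two measures coincide, so that Theorem~\ref{thm:mac} is again a symmetry of a single ensemble. An example is $z=\theta(nK-1)$, $z'=1-mK$ and $\xi<0$, with $K$ a positive integer. For every $0<q\le 1$ this gives positive weights on the partitions with fewer than $nK$ rows and fewer than $mK$ columns.

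To state the general theorem we need Nekrasov's sums. Let $q_1,q_2$ be nonzero complex numbers, let $\kappa=q_1q_2$, and let $G$ be the multiplicative group generated by $q_1$ and $q_2$. We call the pair $(q_1,q_2)$
\begin{itemize}
\item \emph{generic} if $q_1^jq_2^i=1$ only for $(i,j)=(0,0)$;
\item \emph{resonant} if $q_1^jq_2^i=1$ exactly for $(i,j)\in\ZZ\,(n,m)$.
\end{itemize}

We write finite multisets of nonzero complex numbers as formal sums, that is, as elements of the group ring of $\mathbb{C}^\times$. A star inverts every element of such a sum. The formal sum $\Delta=(1-q_1)(1-q_2)$ satisfies $\kappa\Delta^*=\Delta$. For a formal sum that does not contain the element $1$, put
\begin{equation}
\EE\Big[\sum_y n_y\,y\Big]=\prod_y(1-y)^{-n_y}.
\end{equation}

Let $W=u_1+\cdots+u_r$ be the multiset of Coulomb parameters, and let $\bla=(\lambda^1,\dots,\lambda^r)$ be a tuple of partitions. The box $(i,j)$ of $\lambda^\alpha$ has \emph{position} $u_\alpha q_1^{j-1}q_2^{i-1}$. Let $V_\bla$ be the multiset of all positions in $\bla$, and define
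\begin{equation}
T_W(V)=WV^*+\kappa VW^*-\Delta VV^* .
\label{equ:T}
\end{equation}
For $r=1$ we have the standard hook formula\cite{NY}
\begin{equation}
T_u(V_\lambda)=\sum_{\square\in\lambda}\big(q_1^{\arm+1}q_2^{-\leg}+q_1^{-\arm}q_2^{\leg+1}\big).
\label{equ:hook}
\end{equation}
For general $r$, the sum $T_W(V_\bla)$ consists of $r$ such sums and of terms in $(u_\alpha/u_\beta)G$ with $\alpha\neq\beta$. Call $W$ \emph{separated} if $u_\alpha/u_\beta\notin G$ for all $\alpha\neq\beta$. If $W$ is separated and $(q_1,q_2)$ is generic or resonant, then no term equals $1$. Hence $\EE[T_W(V_\bla)]$ is finite, and it is regular in the parameters at such a point.

Let $P(x)$ be a Laurent polynomial with exponents between $-r$ and $r$. It encodes the $2r$ fundamental masses. Set
\begin{equation}
w(\bla)=\EE[T_W(V_\bla)]\prod_{x\in V_\bla}P(x),\qquad
Z=\sum_\bla\xi^{|\bla|}w(\bla),\qquad
Z_\bmu=\sum_{D\bla=\bmu}\xi^{|\bla|}w(\bla).
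\end{equation}
Decimation and transposition act on each component of a tuple. Define also
\begin{equation}
Q_W(x)=\prod_{u\in W}\Big(1-\frac ux\Big)\Big(1-\frac{\kappa x}{u}\Big),\qquad
\varphi(x)=\frac{P(x)}{Q_W(x)} .
\end{equation}
The values $\varphi(0)$ and $\varphi(\infty)$ are finite.

The \emph{dual data} are $\tilde W=\kappa W^*$ and $\tilde P(x)=P(1/x)$, with the same $q_1,q_2$. Quantities built from them carry a tilde. Since $Q_{\tilde W}(x)=Q_W(1/x)$, we have $\tilde\varphi(x)=\varphi(1/x)$. Finally, let
\begin{equation}
C(\xi)=\sum_\lambda C_\lambda\,\xi^{|\lambda|},\qquad C_\lambda=\EE[T_u(V_\lambda)]\prod_{(i,j)\in\lambda}\big(1-q_1^jq_2^i\big).
\end{equation}
This series depends only on $q_1,q_2$, and $C(0)=1$.

\begin{theorem}
\label{thm:general}
Let $(q_1,q_2)$ be resonant and let $W$ be separated. For every $r$-tuple of partitions $\bmu$,
\begin{equation}
C\big(\varphi(0)\xi\big)\,Z_\bmu=C\big(\varphi(\infty)\xi\big)\,\tilde Z_{\bmu'}
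\label{equ:refined}
\end{equation}
as formal power series in $\xi$.
\end{theorem}

\subsection{Analytical Derivation}
\label{analytical}

The first three steps concern generic parameters. They are versions of known facts about Nekrasov sums, and we include proofs of the forms that we need. The last two steps treat the resonance. Throughout we use
\begin{equation}
\zeta(x)=\EE[-\Delta x]=\frac{(1-x)(1-\kappa x)}{(1-q_1x)(1-q_2x)},\qquad \zeta(0)=\zeta(\infty)=1 .
\end{equation}

\subsubsection{Removing a subdiagram raises the rank}

Fix an $r$-tuple $\brho$. Divide the rows of each component into maximal runs of rows of equal length. The empty rows form a last, infinite run. For a run $s$, let $d_s\leq\infty$ be its number of rows, and let $a_s$ be the position of the first vacant box in its top row. For a finite run put $b_s=q_2^{d_s}a_s$. These numbers mark the inner and outer corners of $\brho$, as in Kerov's description of a diagram\cite{Kerov}.

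Let $A=\sum a_s$ and $B=\sum b_s$, so that $|A|=|B|+r$. Summing a geometric series along each row gives
\begin{equation}
W-\Delta V_\brho=A-B .
\label{equ:corners}
\end{equation}
Substituting this in the definitions of $T$ and $Q$, we get
\begin{align}
T_W(V_\brho+V)&=T_W(V_\brho)+T_{A-B}(V),\label{equ:split}\\
\frac{Q_B(x)}{Q_A(x)}&=\frac{1}{Q_W(x)}\prod_{y\in V_\brho}\zeta(x/y)\,\zeta(y/x).\label{equ:QAB}
\end{align}

Let $\bpi=(\pi^s)$ be a tuple with one partition for each run. Call it \emph{compatible} if each $\pi^s$ has at most $d_s$ rows and if attaching each $\pi^s$ to the right end of run $s$ produces a tuple of partitions $\bla$. Every $\bla\supset\brho$ comes from exactly one compatible $\bpi$.

\begin{lemma}
\label{lem:skew}
Let $(q_1,q_2)$ be generic and $W$ separated. Multiply $a_s$ and $b_s$ by $\tau_s$ to obtain $A^\tau$ and $B^\tau$, and use $A^\tau$ to define the positions $V_\bpi$. Let all $\tau_s\to1$ through values for which $A^\tau$ is separated. Then
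\begin{equation}
\EE[T_W(V_\brho)]\;\EE[T_{A^\tau}(V_\bpi)]\prod_{x\in V_\bpi}Q_{B^\tau}(x)\ \longrightarrow\
\begin{cases}\EE[T_W(V_\bla)] & \text{if $\bpi$ is compatible,}\\ 0&\text{otherwise.}\end{cases}
\label{equ:skew}
\end{equation}
\end{lemma}

\begin{proof}
If $\pi^s$ has more than $d_s$ rows, its box $(d_s+1,1)$ lies at the zero $\tau_sb_s$ of $Q_{B^\tau}$. So assume that this never happens. Attaching $\bpi$ then gives row lengths $\lambda_i$ in each component, which can fail to be ordered only between consecutive runs.

Regard the $\tau_s$ as variables and put $T'=T_{A^\tau-B^\tau}(V_\bpi)$. This sum does not contain $1$, because $T_{A^\tau}(V_\bpi)$ does not and no box lies at $\tau_sb_s$ or $\tau_sb_s/\kappa$. The left side of Eq.~(\ref{equ:skew}) is $\EE[T_W(V_\brho)]\,\EE[T']$. The only monomials of $T'$ that can tend to $1$ are the ratios $\tau_s/\tau_{s'}$ for different runs of one component. We compute their coefficients.

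With $S_0=A^\tau-B^\tau$ and $S=S_0-\Delta V_\bpi$, we have
\[
\Delta\,T'=\kappa\,(S_0S_0^*-SS^*).
\]
In a component with Coulomb parameter $u$, row $i$ of run $s$ contributes $(1-q_2)\tau_suq_1^{\lambda_i}q_2^{i-1}$ to $S$. It contributes the same expression to $S_0$, with $\rho_i$ in place of $\lambda_i$. We cut the infinite run at a large row number $L$. The remainder is a multiple of $q_2^L$, common to $S$ and $S_0$, and it contributes to $T'$ only terms of nonzero degree in $q_2$. An ordered pair of rows $i\in s$ and $i'\in s'$, with $s\neq s'$, contributes
\[
\frac{\tau_s}{\tau_{s'}}\,(q_2-1)\,q_2^{\,i-i'}\ \frac{q_1^{\rho_i-\rho_{i'}+1}-q_1^{\lambda_i-\lambda_{i'}+1}}{1-q_1}
\]
to $T'$. Degree zero in $q_2$ occurs only for $i'=i+1$. In that case $\rho_i>\rho_{i+1}$, so the last fraction has constant term $0$ if $\lambda_i\geq\lambda_{i+1}$, and $-1$ otherwise.

Thus each violation of the ordering gives a factor $1-\tau_s/\tau_{s'}$ in the numerator, and no denominator tends to zero. If there is no violation we may put $\tau_s=1$ and apply Eq.~(\ref{equ:split}).
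\end{proof}

\subsubsection{The contour integral}

The next lemma is Nekrasov's integral formula\cite{Nekrasov}, with a pole at the origin allowed in the inserted function. A rigorous treatment of the formula was given in Ref.~[\onlinecite{FML}]. On the torus $|x_1|=\cdots=|x_k|=1$ put
\begin{equation}
\omega_k=\frac1{k!}\left(\frac{1-\kappa}{(1-q_1)(1-q_2)}\right)^{k}\prod_{i\neq j}\zeta(x_i/x_j)\ \prod_{i=1}^k\frac{dx_i}{2\pi\mathrm{i}\,x_i}.
\end{equation}

\begin{lemma}
\label{lem:contour}
Let $(q_1,q_2)$ be generic with $|q_1|,|q_2|<1$. Let $W$ be separated with $|\kappa|<|u_\alpha|<1$. If $(x_1\cdots x_k)^{r-1}F(x)$ is a symmetric polynomial, then
\begin{equation}
\oint\omega_k\,\frac{F(x)}{\prod_iQ_W(x_i)}=\sum_{|\bla|=k}\EE[T_W(V_\bla)]\,F(V_\bla).
\label{equ:contour}
\end{equation}
\end{lemma}

\begin{proof}
We first show that the integral depends only on finitely many derivatives of $F$ at finitely many points of $(\mathbb{C}^\times)^k$.

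Call a rational function \emph{tame} if it has the following two properties. Its poles lie on hyperplanes $x_i=cx_j$ or $x_i=c$. At generic points, it stays bounded when any subset of the variables is multiplied by a common factor tending to $0$. The coefficient of $dx_1\cdots dx_k$ in our integrand is tame, because $\zeta(0)=\zeta(\infty)=1$ and $1/Q_W$ vanishes to order $r$ at $0$.

A tame function has no pole at $x_1=0$. Its residue at $x_1=c$ or $x_1=cx_j$, with $c\neq0$, is again tame. To see this, write the residue as an integral over a small circle, and scale that circle along with $x_j$ when $x_j$ belongs to the chosen subset. Now perturb the radii of the torus generically and integrate by residues, one variable at a time. Every iterated residue ends at a point with nonzero coordinates. The possible end points, and a bound on the orders of the poles, do not depend on $F$. This proves the claim.

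Let $X\subset(\mathbb{C}^\times)^k$ consist of these end points and of the points $V_\bla$ with $|\bla|=k$. For a polynomial $p$ in one variable, put
\[
g=\sum_{i=1}^kg_i,\qquad g_i(x)=p(x_i)\prod_{j\neq i}(x_i-q_1x_j)(x_i-q_2x_j).
\]
At a point of $X$, the product in $g_i$ is nonzero when $x_i$ has maximal modulus. Equal coordinates give equal products. Hence $g$ is nonzero at this point for a suitable $p$, and for generic $p$ it is nonzero on all of $X$. Choose a polynomial $h$ such that $g\,h(g)-1$ vanishes to high order on $X$. Replacing $F$ by $g\,h(g)F$ changes neither side of Eq.~(\ref{equ:contour}). It is therefore enough to prove the formula for functions of the form $gF$.

We use induction on $k$, for all ranks at once. The case $k=0$ is trivial. By analyticity in $W$, we may assume $|u_\alpha|>\max(|q_1|,|q_2|)$. By symmetry we may replace $g$ by $kg_1$ in the integral. The only poles in $|x_1|<1$ are then the points $u_\alpha$.

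Let $\brho$ consist of the single box at $u_\alpha$, with corner data $A$ and $B$. By Eq.~(\ref{equ:QAB}), the residue at $x_1=u_\alpha$ is
\[
\EE[T_W(V_\brho)]\oint\omega_{k-1}\,(g_1F)(u_\alpha,x_2,\dots,x_k)\prod_{j\geq2}\frac{Q_B(x_j)}{Q_A(x_j)} .
\]
Here $|A|=r+1$ and $|B|=1$, and the elements of $A$ have modulus between $|\kappa|$ and $1$. The induction hypothesis therefore applies once $A,B$ are replaced by $A^\tau,B^\tau$. The integral is continuous as $\tau\to1$. By Lemma~\ref{lem:skew}, the residue is the sum of $\EE[T_W(V_\bla)]\,g_1F$ over the tuples with $\lambda^\alpha\neq\emptyset$, evaluated at $V_\bla$ with $x_1=u_\alpha$.

At the point $V_\bla$, the term $g_i$ vanishes unless $x_i$ is the box $(1,1)$ of a component, since every other box has a left or an upper neighbor. Summing over $\alpha$ thus gives Eq.~(\ref{equ:contour}) for $gF$.
\end{proof}

\subsubsection{Wall-crossing for the total sum}

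The following is the usual wall-crossing formula; compare Refs.~[\onlinecite{Ohkawa,OS}].

\begin{lemma}
\label{lem:flop}
If $(q_1,q_2)$ is generic or resonant and $W$ is separated, then
\begin{equation}
C\big(\varphi(0)\xi\big)\,Z=C\big(\varphi(\infty)\xi\big)\,\tilde Z .
\label{equ:flop}
\end{equation}
\end{lemma}

\begin{proof}
In each degree in $\xi$ this is an identity of rational functions, all of whose terms are regular at the stated parameters. We may therefore work under the hypotheses of Lemma~\ref{lem:contour}.

Apply that lemma in rank $r+1$ to $W+u_0$, with $F=\prod_iP(x_i)(1-\kappa x_i/u_0)$. Write $V^0$ for the positions of the extra component $\lambda^0$. Expanding Eq.~(\ref{equ:T}) gives
\[
\oint\omega_k\prod_i\frac{\varphi(x_i)\,x_i}{x_i-u_0}
=\sum_{|\lambda^0|+|\bla|=k}C_{\lambda^0}\,w(\bla)\prod_{y\in V^0}\varphi(y)\prod_{x\in V_\bla}\bigg(\frac{x}{x-u_0}\prod_{y\in V^0}\zeta(x/y)\,\zeta(y/x)\bigg).
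\]
The left side is holomorphic for $|u_0|<1$, so we may let $u_0\to0$. All $y\in V^0$ then tend to $0$, and we obtain
\[
\sum_k\xi^k\oint\omega_k\prod_i\varphi(x_i)=C\big(\varphi(0)\xi\big)\,Z .
\]
The substitution $x_i\mapsto1/x_i$ preserves the measure $\omega_k$ on the torus and replaces $\varphi$ by $\tilde\varphi$. The dual data also satisfy the hypotheses of Lemma~\ref{lem:contour}, and $\tilde\varphi(0)=\varphi(\infty)$. This proves Eq.~(\ref{equ:flop}).
\end{proof}

\subsubsection{Regularity at resonance}

Consider the sum over the tuples that have no special box,
\begin{equation}
R(W,P)=\sum_k\xi^kR_k(W,P),\qquad R_k(W,P)=\sum_{|\bla|=k,\ D\bla=\emptyset}w(\bla).
\end{equation}
Each $R_k$ is a rational function of $(q_1,q_2,W)$ and a polynomial in the coefficients of $P$.

For resonant $(q_1,q_2)$ put $\sigma=q_1^m=q_2^{-n}$, which is not a root of unity. Call $W$ \emph{aligned} if each ratio $u_\alpha/u_\beta$ lies either outside $G$ or in $\sigma^{\ZZ}$. Individual weights $w(\bla)$ can be singular at an aligned point. The next lemma shows that these singularities cancel in $R_k$.

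\begin{lemma}
\label{lem:regular}
Let $(q_1^\circ,q_2^\circ)$ be resonant and let $W^\circ$ be aligned. Then $R_k$ is holomorphic in $(q_1,q_2,W)$ near $(q_1^\circ,q_2^\circ,W^\circ)$.
\end{lemma}

\begin{proof}
For a symmetric polynomial $f$ in $k$ variables, put
\[
\mathcal{L}(f)=\sum_{|\bla|=k}\EE[T_W(V_\bla)]\,f(V_\bla)\prod_{x\in V_\bla}\prod_\alpha\Big(1-\frac{\kappa x}{u_\alpha}\Big).
\]
We first show that $\mathcal{L}(f)$ is holomorphic near the base point. We may take $f$ homogeneous of degree $d$, so that $\mathcal{L}(f)$ is homogeneous of degree $d$ in $W$. For generic $q_1,q_2$ in the unit disc, Lemma~\ref{lem:contour} gives
\[
\mathcal{L}(f)=\oint\omega_k\,f(x)\prod_{i,\alpha}\frac{x_i}{x_i-u_\alpha}.
\]
This integral is holomorphic on the whole polydisc $|u_\alpha|<1$. Hence $\mathcal{L}(f)$ is a polynomial of degree $d$ in $W$.

Such a polynomial is recovered by interpolation from its values at finitely many points $W^{(1)},W^{(2)},\dots$. We choose these points separated for $(q_1^\circ,q_2^\circ)$. The interpolation formula is an identity of rational functions in $(q_1,q_2,W)$. At each $W^{(j)}$, every term of $\mathcal{L}(f)$ is regular near $(q_1^\circ,q_2^\circ)$. So $\mathcal{L}(f)$ is holomorphic near the base point.

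Next we choose $f$ so as to exclude the special boxes. At the base point, the positions of all special boxes and all the points $u_\beta/\kappa$ belong to
\[
\Sigma=\bigcup_\beta\ \kappa^{-1}u_\beta\,\sigma^{\ZZ}.
\]
No ordinary box has its position in $\Sigma$. Indeed, suppose that $u_\alpha q_1^jq_2^i\in u_\beta\sigma^{\ZZ}$. Then $u_\alpha/u_\beta\in G$, and alignment gives $q_1^jq_2^i=q_1^{me}$ for some integer $e$. Resonance now forces $n\mid i$ and $m\mid j$.

Let $\Pi(x)$ be the product of $x-y$ over the positions $y$ of all boxes with $i,j\leq k$ in all $r$ components. Let $\mathcal{C}$ be a fixed union of small circles, one around each distinct value taken at the base point by the positions of the ordinary boxes among these. Define
\[
g(x)=\frac1{2\pi\mathrm{i}}\oint_{\mathcal{C}}\frac{\Pi(y)-\Pi(x)}{(y-x)\,\Pi(y)}\ \frac{P(y)}{\prod_\alpha(1-\kappa y/u_\alpha)}\,dy .
\]
This is a polynomial in $x$ whose coefficients are holomorphic near the base point. By Cauchy's formula, $g(x)=P(x)/\prod_\alpha(1-\kappa x/u_\alpha)$ at the positions of the ordinary boxes, and $g(x)=0$ at the positions of the special boxes. Therefore $R_k=\mathcal{L}\big(\prod_ig(x_i)\big)$. This is a finite combination, with holomorphic coefficients, of the functions treated above.
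\end{proof}

From now on $R$ denotes this holomorphic extension at aligned points.

\subsubsection{Induction on the number of boxes}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Given $\bmu$, let $\brho$ be obtained by replacing every box of $\bmu$ with a block of $n$ rows and $m$ columns. This is the smallest tuple whose decimation is $\bmu$. Let $A$ and $B$ be its corner data. In component $\alpha$, the successive corners $a_1,b_1,a_2,b_2,\dots$ have the form $u_\alpha\sigma^e$ with strictly decreasing integers $e$. Hence $A$ is aligned, and $A$ and $B$ are disjoint.

We claim that
\begin{equation}
Z_\bmu=\xi^{|\brho|}\,w(\brho)\,R(A,PQ_B).
\label{equ:fiber}
\end{equation}
The exponents of $PQ_B$ lie between $-|A|$ and $|A|$, so the right side is defined. Each run of $\brho$ begins after a multiple of $n$ rows, and its row length is a multiple of $m$. Attaching a compatible tuple $\bpi$ therefore takes special boxes to special boxes and ordinary boxes to ordinary boxes. Thus $D\bla=\bmu$ if and only if $D\bpi=\emptyset$.

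For generic $(q_1,q_2)$ near the resonant pair, with $W$ still separated, Lemma~\ref{lem:skew} gives
\[
\sum_{D\bla=\bmu,\ |\bla|=|\brho|+k}w(\bla)=\lim_{\tau\to1}w(\brho)\,R_k(A^\tau,PQ_{B^\tau}).
\]
By Lemma~\ref{lem:regular}, the limit equals $w(\brho)R_k(A,PQ_B)$, and this expression is continuous as $(q_1,q_2)$ returns to the resonant pair. The left side is continuous term by term. This proves Eq.~(\ref{equ:fiber}).

Now build $\tilde\brho$ from $\bmu'$ in the same way, using the dual data. Let
\[
H=\sum_{i=0}^{n-1}\sum_{j=0}^{m-1}q_1^jq_2^i
\]
be the multiset of one block. Since $q_1^mq_2^n=1$, we have $H^*=q_1^{1-m}q_2^{1-n}H=\kappa H$. Consequently
\begin{equation}
V_\brho=H\sum_\alpha u_\alpha\sum_{(i,j)\in\mu^\alpha}\sigma^{j-i},\qquad
V_{\tilde\brho}=H\sum_\alpha\frac{\kappa}{u_\alpha}\sum_{(i,j)\in\mu^\alpha}\sigma^{i-j}=V_\brho^* .
\label{equ:reflect}
\end{equation}
Equation~(\ref{equ:T}) gives $T_{\kappa W^*}(V^*)=T_W(V)$, so $\tilde w(\tilde\brho)=w(\brho)$. By Eq.~(\ref{equ:corners}), the corner data of $\tilde\brho$ satisfy $\tilde A-\tilde B=\kappa(A-B)^*$. Neither difference involves a cancellation, so $\tilde A=\kappa A^*$ and $\tilde B=\kappa B^*$. Thus $(\tilde A,\tilde PQ_{\tilde B})$ is exactly the dual of $(A,PQ_B)$. Applying Eq.~(\ref{equ:fiber}) to the dual data gives
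\begin{equation}
\tilde Z_{\bmu'}=\xi^{|\brho|}\,w(\brho)\,\tilde R(A,PQ_B),
\label{equ:fiber2}
\end{equation}
where $\tilde R(W,P)$ stands for $R(\tilde W,\tilde P)$. Moreover, by Eq.~(\ref{equ:QAB}), the function $PQ_B/Q_A$ has the same values as $\varphi$ at $0$ and at $\infty$.

We now prove that the coefficients of $\xi^k$ in Eq.~(\ref{equ:refined}) agree. We use induction on $k$, simultaneously for all $r$, all separated $W$, all $P$ and all $\bmu$. The case $k=0$ is trivial. Suppose that the statement holds in all degrees below $k$.

For $\bmu=\emptyset$, the hypothesis says that
\begin{equation}
C\big(\varphi(0)\xi\big)R(W,P)=C\big(\varphi(\infty)\xi\big)\tilde R(W,P)\pmod{\xi^k}
\label{equ:hyp}
\end{equation}
for separated $W$ of every rank. Separated points are dense, and the dual of an aligned point is aligned. By Lemma~\ref{lem:regular}, Eq.~(\ref{equ:hyp}) extends to all aligned $W$.

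Let $\bmu\neq\emptyset$, so that $|\brho|\geq1$. Apply Eq.~(\ref{equ:hyp}) to $(A,PQ_B)$ and multiply by $\xi^{|\brho|}w(\brho)$. By Eqs.~(\ref{equ:fiber}) and (\ref{equ:fiber2}), this proves Eq.~(\ref{equ:refined}) in degree $k$ for every nonempty $\bmu$.

Finally, $Z=\sum_\bmu Z_\bmu$ and $\tilde Z=\sum_\bmu\tilde Z_{\bmu'}$, with finitely many terms in each degree. Subtracting the identities just proved from Eq.~(\ref{equ:flop}) leaves Eq.~(\ref{equ:refined}) in degree $k$ for $\bmu=\emptyset$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mac}]
If $m$ and $n$ have greatest common divisor $d$, then $D$ is the decimation for $(m/d,n/d)$ followed by the decimation for $(d,d)$. The latter commutes with transposition, so we may assume that $m$ and $n$ are coprime.

For $0<q<1$, take $r=1$, $u_1=1$, $q_1=q$ and $q_2=q^{-\theta}$. This pair is resonant, and a box of content $c$ has position $q^c$. Equation~(\ref{equ:hook}) gives
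\[
\EE[T_W(V_\lambda)]=\prod_{\square\in\lambda}\frac{-\kappa^{-1/2}}{[\arm+\theta\leg+1]\,[\arm+\theta\leg+\theta]}.
\]
Define $P$ by $P(q^c)=-\kappa^{1/2}[z+c][z'+c]$. Its exponents lie between $-1$ and $1$, and $\xi^{|\lambda|}w(\lambda)=M^\theta_{z,z'}(\lambda)$.

For the dual data, a box of content $c$ has position $\kappa q^c$. Since the bracket is odd,
\[
\tilde P(\kappa q^c)=P\big(q^{\theta-1-c}\big)=-\kappa^{1/2}[\tilde z+c][\tilde z'+c].
\]
So the dual weights are $M^\theta_{\tilde z,\tilde z'}$. Dividing Eq.~(\ref{equ:refined}) by Eq.~(\ref{equ:flop}) proves Eq.~(\ref{equ:mac}). The case $q=1$ follows by letting $q\to1$ in each coefficient of $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jack}]
Let $\theta=m/n$. In Eq.~(\ref{equ:mac}) take $q=1$, $z'=z$ and $\xi=\theta\eta/z^2$, and let $z\to\infty$. Both families of weights tend to $\eta^{|\lambda|}\PP_{|\lambda|}(\lambda)/|\lambda|!$. The two denominators then agree, and the coefficient of $\eta^k$ in the numerators gives $\PP_k(D\lambda=\mu)=\PP_k(D\lambda=\mu')$.

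For the converse take $k=2mn$. The event $D\lambda=(2)$ forces $\lambda$ to be the rectangle with $n$ rows and $2m$ columns. The event $D\lambda=(1,1)$ forces the rectangle with $2n$ rows and $m$ columns. With $h(x)=(x+1)(x+\theta)$, Eq.~(\ref{equ:jack}) gives
\begin{equation}
\frac{\PP_k\big(D\lambda=(1,1)\big)}{\PP_k\big(D\lambda=(2)\big)}=\prod_{\arm=0}^{m-1}\prod_{\leg=0}^{n-1}\frac{h(\arm+\theta\leg+m)}{h(\arm+\theta\leg+n\theta)}.
\label{equ:rect}
\end{equation}
Since $h$ is positive and strictly increasing on $[0,\infty)$, this ratio equals $1$ only if $n\theta=m$.
\end{proof}

\subsection{Exact Enumeration}
\label{enumeration}

Theorem~\ref{thm:jack} can be checked by hand at size $k=2mn+1$. Each of the events $D\lambda=(2)$ and $D\lambda=(1,1)$ then contains two partitions, obtained by adding one box to a rectangle. Table~\ref{tab:1} lists their probabilities, computed from Eq.~(\ref{equ:jack}).

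In each row the four probabilities are distinct, while the two sums agree. In particular, the symmetry cannot come from a weight-preserving bijection between partitions.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\theta$ & $k$ & \multicolumn{2}{c|}{$D\lambda=(2)$} & \multicolumn{2}{c|}{$D\lambda=(1,1)$} & either sum\\ \hline
$1/2$ & $5$ & $(3,2):\ 1/7$ & $(2^2,1):\ 2/5$ & $(2,1^3):\ 10/21$ & $(1^5):\ 1/15$ & $19/35$\\ \hline
$1/3$ & $7$ & $(3,2^2):\ 5/33$ & $(2^3,1):\ 8/21$ & $(2,1^5):\ 16/33$ & $(1^7):\ 1/21$ & $41/77$\\ \hline
$2/3$ & $13$ & $(5,4^2):\ 7/57$ & $(4^3,1):\ 22/51$ & $(3,2^5):\ 26/57$ & $(2^6,1):\ 5/51$ & $179/323$\\ \hline
\end{tabular}
\caption{Probabilities $\PP_k(\lambda)$ for $k=2mn+1$. The unit is $k$ times the common probability, under $\PP_{k-1}$, of the two rectangles in Eq.~(\ref{equ:rect}).}
\label{tab:1}
\end{table}

\section{Higher Order Spacings and Gap Ratios}
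\label{spacings}

A partition has the row levels $E_i=\lambda_i-\theta i$ and the column levels $E'_j=\theta\lambda'_j-j$, both listed in decreasing order. For $\theta=m/n$, Eq.~(\ref{equ:D}) gives
\[
\lfloor E_{ni}/m\rfloor=(D\lambda)_i-i,\qquad \lfloor E'_{mi}/m\rfloor=(D\lambda)'_i-i .
\]
Theorem~\ref{thm:jack} therefore has the following spectral form.

\begin{corollary}
Let $\theta=m/n$, and let $\lambda$ have law $\PP_k$. After rounding down to the grid $m\ZZ$, the sequences $(E_{ni})_{i\geq1}$ and $(E'_{mi})_{i\geq1}$ have the same law.
\end{corollary}

Thus, for the rounded levels, the successive $n$-th order spacings of the rows have the same joint law as the successive $m$-th order spacings of the columns. The same holds for the corresponding non-overlapping gap ratios. This is exact at finite size and throughout the spectrum, so no unfolding is involved.

Theorem~\ref{thm:mac} also relates two ensembles with fixed numbers of levels and with indices $2m/n$ and $2n/m$.

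\begin{corollary}
\label{cor:meixner}
Let $K\geq1$ be an integer and $0<\xi<1$. Let $\gamma,\hat\gamma>0$ satisfy $n(\gamma+1)=m(\hat\gamma+1)$. Let $\lambda$ and $\hat\lambda$ be Meixner ensembles with parameters
\[
\big(m/n,\ n(K+1)-1,\ \gamma,\ \xi\big)\qquad\text{and}\qquad\big(n/m,\ m(K+1)-1,\ \hat\gamma,\ \xi\big).
\]
Then $\big(\lfloor\lambda_{ni}/m\rfloor\big)_{i\leq K}\eqd\big(\lfloor\hat\lambda_{mi}/n\rfloor\big)_{i\leq K}$.
\end{corollary}

\begin{proof}
Put $\theta=m/n$, $N=n(K+1)-1$ and $\hat N=m(K+1)-1$. Apply Theorem~\ref{thm:mac} with $q=1$, $z=N\theta$ and $z'=(N-1)\theta+\gamma$. Exchanging arms and legs in Eq.~(\ref{equ:M}) gives
\[
M^\theta_{\tilde z,\tilde z'}(\lambda')=M^{1/\theta}_{-\tilde z/\theta,\,-\tilde z'/\theta}(\lambda).
\]
Here $-\tilde z/\theta=\hat N/\theta$ and $-\tilde z'/\theta=(\hat N-1)/\theta+\hat\gamma$. So the transpose of the partition on the right side of Eq.~(\ref{equ:mac}) has the law of $\hat\lambda$. The claim now follows from Eq.~(\ref{equ:D}).
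\end{proof}

Continuous spectra are recovered as $\xi\to1$, where the rounding disappears. By Stirling's formula applied to Eq.~(\ref{equ:meixner}), the rescaled rows $(1-\xi)\lambda_i$ converge in law to the Laguerre ensemble $x_1>\cdots>x_N>0$, whose density is proportional to
\[
\prod_{i<j}(x_i-x_j)^{2m/n}\prod_ix_i^{\gamma-1}e^{-x_i}.
\]
With $\hat x$ defined in the same way from $\hat\lambda$, Corollary~\ref{cor:meixner} becomes
\begin{equation}
(x_{ni}/m)_{i\leq K}\eqd(\hat x_{mi}/n)_{i\leq K}.
\label{equ:laguerre}
\end{equation}
For $m=1$ this is the Laguerre identity of Ref.~[\onlinecite{Forrester}]. Equation~(\ref{equ:laguerre}) is also consistent with the surmise: the pairs $(2m/n,\,n)$ and $(2n/m,\,m)$ both give $\alpha=mn+m+n-1$ in Eq.~(\ref{equ:alpha}).

\section{Conclusion and Discussion}
\label{conclusion}

We have proved that a Jack--Plancherel partition with $\theta=m/n$ becomes symmetric in law when only every $n$-th row and every $m$-th column are kept. The symmetry extends to a duality of the $z$-measures and their Macdonald deformation. Behind it is the splitting of the wall-crossing formula in Theorem~\ref{thm:general}. Identities between higher order spacings in different ensembles, such as Eq.~(\ref{equ:laguerre}), are limits of this exchange of rows and columns.

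The condition on $\theta$ has a geometric meaning. If boxes are drawn with width $1$ and height $\theta$, then a block of $n$ rows and $m$ columns is a square exactly when $\theta=m/n$. A diagram made of such squares can be reflected without changing the shape of its boxes, which is the content of Eq.~(\ref{equ:reflect}). The induction shows that the incomplete blocks along the boundary respect this reflection once they are summed over.

Several questions remain. For irrational $\theta$ there are no square blocks, and Theorem~\ref{thm:jack} excludes a symmetry of the present form. We do not know whether a Jack--Plancherel diagram can then be coupled with a reflected copy so that their boundaries stay a bounded distance apart. Our results also concern one partition at a time, and they say nothing about joint laws along a growth process. Finally, the proof gives no direct procedure for turning a sample of one ensemble into a sample of its dual. Table~\ref{tab:1} shows that such a procedure cannot be a bijection.

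\end{document}
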